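\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathbf{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\ty}{\mathfrak{t}}
\newcommand{\err}{\mathtt{err}}
\newcommand{\ngl}{\mathrm{neg}}
\newcommand{\lrec}{\lambda_{\mathrm{rec}}}

\title{MCMC sampling of independent sets of $G(n,d/n)$\\ up to the reconstruction threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
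\maketitle

\begin{abstract}
\noindent
We consider sampling from the {\em hard-core model} with fugacity $\lambda$ on the Erd\H{o}s--R\'enyi graph $G(n,d/n)$, for large fixed $d$. Efthymiou gave a polynomial-time Markov chain sampler for $\lambda\le(1-\epsilon)/(2d)$, and later work reached $\lambda=O(d^{-1/2})$. We give a sampler for every $\lambda\le(1-\epsilon)\ln^2d$, and for every $\lambda$ below the {\em reconstruction threshold} of the random graph. On a typical graph it achieves any prescribed total variation error $\err$ in time polynomial in $n$ and $1/\err$. It also samples independent sets of a given size and approximates the partition function.

The algorithm runs single-site dynamics while slowly moving the preferred size of the set. The analysis deletes a vertex together with its neighbours and applies the Efron--Stein inequality to signed measures. This gives a contraction whose additive error is exponentially small.
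\end{abstract}

\section{Introduction}

\noindent{\em Throughout, $\G=G(n,d/n)$ is the Erd\H{o}s--R\'enyi graph with $n$ vertices and edge probability $d/n$, and $d$ is a large constant. A statement about $\G$ holds {\em with high probability (w.h.p.)} if its probability is $1-o(1)$ as $n\to\infty$.}
\medskip

\noindent
The hard-core model $\pi_{G,\lambda}$ gives each independent set $\sigma$ of a graph $G$ probability proportional to $\lambda^{|\sigma|}$. We ask how large $\lambda$ can be, in terms of the expected degree, if we want to sample from $\pi_{\G,\lambda}$ in polynomial time.

Improving on Mossel and Sly \cite{MS}, Efthymiou \cite{Eft} showed that w.h.p.\ block dynamics samples the hard-core model on $\G$ for $\lambda\le(1-\epsilon)/(2d)$, and $k$-colourings for $k\ge11d/2$. The bound for colourings was lowered in \cite{EHSV,LY,Sch}, and Galanis and Zhang \cite{GZa} reached $k\ge d/\ln d$. For the hard-core model, the uniqueness threshold $\lambda\approx e/d$ was attained in \cite{SSSY,BGGS,EF}. The largest range for $\G$ that we know of in the literature is $\lambda=O(d^{-1/2})$. It is due to Schiller \cite{Sch}, after a result of Chen, Chen, Chen, Yin and Zhang \cite{CCC} for random regular graphs.

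The natural target lies much further out. Let $B_r(v)$ be the ball of radius $r$ around a fixed vertex $v$. Following \cite{GM}, we say that {\em non-reconstruction} holds at $\lambda$ if, with $\pi=\pi_{\G,\lambda}$,
\begin{equation}\label{eq:nr}
\lim_{r\to\infty}\limsup_{n\to\infty}\ \E\sum_\tau\pi(\tau)\,\Big|\pi\big(v\in\sigma\mid\sigma\setminus B_r(v)=\tau\setminus B_r(v)\big)-\pi(v\in\sigma)\Big|=0 .
\end{equation}
Let $\lrec(d)$ be the supremum of the $\lambda$ such that \eqref{eq:nr} holds at all smaller fugacities.

The closest earlier results concern random {\em regular} graphs. There, Galanis and Zhang \cite{GZb} and Galanis, \v{S}tefankovi\v{c} and Zhang \cite{GSZ} sample throughout non-reconstruction, with error $n^{-\omega(1)}$. That range is conjectured in \cite{GZb} to be optimal. The threshold for regular graphs lies between $(1-o_d(1))\ln^2d/(2\log_2\ln d)$ and $(e+o_d(1))\ln^2d$ \cite{BST,BW}. Both analyses use that typical vertices have nearly the same marginal and that the partition function is close to its mean. The degree fluctuations of $\G$ destroy both properties.

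We give a sampler on $\G$ for all $\lambda<\lrec(d)$. A separate argument gives the explicit range $\lambda\le(1-\epsilon)\ln^2d$. This exceeds even the explicit range of \cite{GZb,GSZ} for regular graphs, by a factor of order $\ln\ln d$. As in \cite{Eft}, the error is an input and may be arbitrarily small.

Our running time is polynomial in $1/\err$, whereas that of \cite{Eft} is logarithmic in $1/\err$. We have not optimised the exponent. We make no claim about mixing from a worst-case start, and we do not improve the bounds for colourings.

\paragraph{Notation.}
Put $L=\ln d$, $p=d/n$ and $G_N=G(N,p)$. For a graph $H$, let $\I(H)$ be its family of independent sets and $\I_k(H)$ those of size $k$. Let $z_k(H)=|\I_k(H)|$, and let $\mu_{H,k}$ be uniform on $\I_k(H)$ (the zero measure if $z_k(H)=0$). We write $V_i(\sigma)$ for the set of vertices outside $\sigma$ with exactly $i$ neighbours in $\sigma$. Define $x_\lambda$ by $x_\lambda e^{x_\lambda}=\lambda d$.

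Constants $C$ and $O(\cdot)$ depend at most on $\epsilon$. Constants $C_d$ and $c>0$ may also depend on $d$ and the other fixed parameters. A quantity is {\em negligible}, written $\ngl$, if it is at most $e^{-cn}$ for large $n$. An event holds {\em w.e.h.p.}\ if its complement has negligible probability. The symbols $o(1)$ and $o_d(1)$ refer to $n\to\infty$ and $d\to\infty$ respectively.

\subsection{The Algorithm}\label{sec:alg}

For a target size $m$ set
\[
x=mp,\qquad \beta=xe^x/d,\qquad \kappa=dxe^{-x}=x^2/\beta,\qquad \omega_k=\beta^k\,2^{-|k-m|}.
\]
Unless stated otherwise, $1/10\le x\le L+\ln L+5$, so that $\beta\le CL^2$. Write $\omega(\sigma)=\omega_{|\sigma|}$ and $Z(H)=\sum_{\sigma\in\I(H)}\omega(\sigma)$, and let $\nu_{H,m}(\sigma)=\omega(\sigma)/Z(H)$. The factor $2^{-|k-m|}$ keeps the size near $m$, as in umbrella sampling \cite{TV}. We drop the graph from the notation when it is clear.

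\smallskip\noindent
${\tt Markov\ Chain:}$ A step of $P_m$ picks a uniform vertex $v$. If $\sigma\cup\{v\}$ is independent, it moves to $\sigma\cup\{v\}$ or $\sigma\setminus\{v\}$ with probability proportional to $\omega$. Otherwise it stays. This is the Glauber dynamics for $\nu_m$.

\smallskip\noindent
${\tt SetUp:}$ The algorithm has a constant parameter $\bar x$, chosen in Section \ref{sec:analysis}. Let
\[
\M=\{m:\ 1/10\le mp\le\bar x\},\qquad \delta=\err/n^3,\qquad s=\lceil\delta^{-26}\rceil .
\]

\noindent
${\tt Anneal}(m){\tt :}$ Draw $\sigma$ from $\pi_{\G,1/(4d)}$ with error $\delta$, and let $m_0=|\sigma|$. If $m_0\notin\M$, return $\emptyset$. Otherwise move $m'$ from $m_0$ to $m$ in unit steps, make $s$ steps of $P_{m'}$ for each value, and return the final set.

\smallskip\noindent
${\tt Fixed}(m){\tt :}$ Call ${\tt Anneal}(m)$ up to $\lceil10\ln(1/\delta)\rceil$ times. Return the first output of size $m$, or $\emptyset$ if there is none.

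\smallskip\noindent
${\tt Output:}$ For each $m\in\M$, estimate $z_{m+1}/z_m$ by averaging $|V_0(\sigma)|/(m+1)$ over $\lceil\delta^{-3}\rceil$ calls of ${\tt Fixed}(m)$. Using these estimates, choose $m\in\M$ with probability proportional to $\lambda^mz_m$, and return ${\tt Fixed}(m)$.

\smallskip
For the initial sample we use a theorem of Efthymiou and Feng \cite{EF}: for fixed $\lambda<d^d/(d-1)^{d+1}$, w.h.p.\ the Glauber dynamics for $\pi_{\G,\lambda}$ has mixing time $n^{1+o(1)}$. If $\lambda\le1/(4d)$ we use that chain alone. If $\delta<e^{-cn}$, for a suitably small $c$, we enumerate all independent sets instead. Arithmetic has unit cost.

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1)$ and let $d$ be sufficiently large. Let $\lambda>0$ be fixed, and suppose that
\[
\text{{\rm(a)}}\quad\lambda\le(1-\epsilon)\ln^2d\qquad\text{or}\qquad\text{{\rm(b)}}\quad\lambda<\lrec(d).
\]
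Then w.h.p.\ $\G$ has the following property. For every $\err\in(0,1)$, the algorithm returns an independent set whose law is within total variation distance $\err$ of $\pi_{\G,\lambda}$. Its running time is $O((n/\err)^{c'})$ for a constant $c'=c'(d,\lambda)$. For $\err\ge e^{-cn}$ the exponent is an absolute constant.
\end{theorem}

\begin{corollary}\label{cor:main}
Under the same assumptions, w.h.p.\ there is an FPRAS for $\sum_k\lambda^kz_k(\G)$. Also, w.h.p.\ one can sample from $\mu_{\G,k}$ with error $\err$, in time polynomial in $n/\err$, for all
\[
\frac{n}{10d}\le k\le(\ln d+\ln\ln d-\epsilon)\frac nd .
\]
\end{corollary}

\subsection{Analysis of the algorithm}\label{sec:analysis}

The analysis has two parts. We identify a local property of the random graph, and we show that this property keeps the annealing in equilibrium.

Call an integer $\ell$ {\em normal} if $|\ell-d|\le d/L$. Given a graph $F$, form $F^+$ by adding $\ell$ {\em fresh} vertices, where each pair containing a fresh vertex is an edge independently with probability $p$. The property says that a typical independent set of $F$ can be changed, in boundedly many places, into many independent sets of $F^+$. Put $\gamma=L^{-8}$.

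\begin{definition}
A graph $F$ is {\em $(B,c)$-spreading} for $m$ if, for each normal $\ell$, one can choose jointly with $F^+$ a set $S$ of at most $B$ vertices and a family $\cS\subseteq\I(F)$ such that:
\begin{itemize}
\item[\rm(S1)] $\sum_{\sigma\in\cS}\omega(\sigma)f(\sigma\setminus S)\le\gamma\sum_{\tau\in\I(F^+)}\omega(\tau)f(\tau\setminus S)$ for all $f\ge0$;
\item[\rm(S2)] the sets $\sigma$ with $\Pr[\sigma\notin\cS]>\gamma$ have $\nu_{F,m}$-measure at most $e^{-cn}$.
\end{itemize}
A number $\bar x\le L+\ln L+5$ is {\em accessible} if there are $B,c>0$ such that the following holds for large $n$. For every $m\in\M$ with $\kappa\le L^8$ and every $N\in[(1-c)n,n]$, the graph $G_N$ is $(B,c)$-spreading for $m$ with probability at least $1-e^{-cn}$.
\end{definition}

\begin{theorem}\label{thm:access}
Fix $\epsilon\in(0,1)$ and let $d$ be sufficiently large.
\begin{itemize}
\item[\rm(a)] The number $L+\ln L-\epsilon$ is accessible.
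\item[\rm(b)] If $1/(4d)\le\lambda<\lrec(d)$, there is an accessible $\bar x\ge1$ such that w.h.p.\ $\pi_{\G,\lambda}(|\sigma|\notin\M)$ is negligible.
\end{itemize}
\end{theorem}
We prove part (a) in Section \ref{sec:paths} and part (b) in Section \ref{sec:nr}.

\begin{theorem}\label{thm:step}
Let $\bar x$ be accessible. There is $c>0$ such that w.h.p.\ the following holds for all $m\in\M$ and $\delta\in[e^{-cn},1/n]$. Start $P_m$ from $\mu_m$, or from $\nu_{m'}$ with $m'\in\M$ and $|m'-m|=1$. After $\lceil\delta^{-26}\rceil$ steps its law is within $4\delta$ of $\nu_m$. Moreover, $\nu_m(|\sigma|=m)\ge1/5$.
\end{theorem}
Section \ref{sec:conv} contains the proof.

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}]
We may assume $\lambda>1/(4d)$. We may also assume $\delta\ge e^{-cn}$, because otherwise $2^n$ is polynomial in $n/\err$. In case (a) we have $1/5\le x_\lambda\le L+\ln L-\epsilon$, and we take $\bar x=L+\ln L-\epsilon/2$. In case (b) we take $\bar x$ from Theorem \ref{thm:access}(b). By that theorem and Lemma \ref{lem:size}(c) below, both $\pi_\lambda$ and $\pi_{1/(4d)}$ give negligible mass to sizes outside $\M$.

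A hard-core sample conditioned on its size is uniform. So by Theorem \ref{thm:step}, ${\tt Anneal}(m)$ is within $O(n\delta)$ of $\nu_m$, and ${\tt Fixed}(m)$ is within $O(n\delta)$ of $\mu_m$. By Lemma \ref{lem:size}(a), $(m+1)z_{m+1}/z_m=\mu_m(|V_0|)\ge n/C_d$. By Hoeffding's inequality, with probability $1-\delta$ all the estimates have relative error at most $C_dn\delta$. Their products have relative error at most $C_dn^2\delta=o(\err)$. The total time is $O(\delta^{-33})$. This proves the theorem.

The routine ${\tt Fixed}$ gives the second part of the corollary. The estimates also give the ratio of the partition functions at $\lambda$ and at $1/(4d)$. For fixed fugacity below $e/d$, the partition function of $\G$ has an FPTAS w.h.p.\ \cite{SSSY}. This gives the first part.
\end{proof}

\section{Staying in equilibrium -- Proof techniques}\label{sec:tech}

Annealing does not need a spectral gap. It is enough that the difference of consecutive distributions is small when tested against functions of small Dirichlet form. This view is taken in \cite{HMRW,GSZ}. We measure such differences in a resolvent norm, of the kind used in \cite{KV}.

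Our estimate is a recursion over vertex deletions, in the spirit of the cavity method and of \cite{Wei}. Conditioning on $v\in\sigma$ deletes the neighbours of $v$. Once the size $k$ is fixed, every independent set of $\G-v$ survives this deletion with the same probability $(1-p)^k$. Hence the deletion has no effect on average. The Efron--Stein inequality bounds its fluctuation by the effects of conditioning on single vertices of the remaining graph, which is again an Erd\H{o}s--R\'enyi graph. One round of this recursion costs a factor $O(\beta x)=O(L^3)$. Spreading gains a factor $\gamma=L^{-8}$, so the recursion contracts.

The recursion needs only coarse information about the graph, which we now collect. Let
\[
\Lambda=\{k:\ 1/20\le kp\le1.05L\},\qquad\Delta=nd^{-7/6},\qquad \bar z_k=\E z_k(G_N)=\binom Nk(1-p)^{\binom k2}.
\]

\begin{definition}
A graph $H$ with $N\in[(1-1/d)n,n]$ vertices is {\em good} if:
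\begin{itemize}
\item[\rm(G1)] $z_k\le e^{\Delta}\bar z_k$ for all $k$, and $z_k\ge e^{-\Delta}\bar z_k$ for $k\in\Lambda$;
\item[\rm(G2)] $\mu_k\big(\,\big||V_0(\sigma)|-ne^{-kp}\big|>ne^{-kp}/L\big)\le e^{-\Delta}$ for $k\in\Lambda$;
\item[\rm(G3)] $\mu_k\otimes\mu_{k'}\big(|\sigma\cap\tau|>n/(8d)\big)\le e^{-\Delta}$ for $k,k'\in\Lambda$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:good}
For $(1-1/d)n\le N\le n$, the graph $G_N$ is good w.e.h.p. Further, let $k\in\Lambda$. Suppose that for each fixed $k$-set $\sigma$, a property of $(G_N,\sigma)$ fails with probability at most $e^{-3\Delta}$ conditional on $\sigma$ being independent. Then w.e.h.p.\ it fails for at most an $e^{-\Delta}$ fraction of $\I_k(G_N)$.
\end{lemma}

Given $m$, let $W=\{k:|kp-x|\le1/L\}$ and $q_k(H)=\nu_{H,m}(|\sigma|=k)$.

\begin{lemma}\label{lem:size}
Let $H$ be good.
\begin{itemize}
\item[\rm(a)] For $k\in\Lambda$ we have $(k+1)z_{k+1}/z_k=\mu_k(|V_0|)=(1+O(1/L))ne^{-kp}$, and $\sum_u\mu_k(u\in\sigma)^2\le n/(7d)$.
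\item[\rm(b)] $\sum_{k\notin W}q_k$ is negligible, and $0.4^{|k-m|}/5\le q_k\le0.6^{|k-m|}$ for $k\in W$.
\item[\rm(c)] If $1/5\le x_\lambda\le L+\ln L+5$, then $\pi_{H,\lambda}\big(\big||\sigma|p-x_\lambda\big|>1/L\big)$ is negligible.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:growth}
Let $F$ be good and $\ell$ normal. Each of the following quantities is at least $e^x/C$ with probability at least $1-d^{-2}$ over $F^+$.
\begin{itemize}
\item[\rm(a)] $Z(F^+)/Z(F)$.
\item[\rm(b)] $\sum_{\tau\in\I(F^+)}\varrho(\tau\cap V(F))\,\lambda^{|\tau\setminus V(F)|}$. Here $x=x_\lambda$, and $\varrho$ is any law on $\I(F)$ whose independent samples satisfy $\big||\sigma|p-x\big|\le1/L$ and $|\sigma\cap\sigma'|\le n/(8d)$ with probability $1-o(1)$.
\end{itemize}
\end{lemma}

These three lemmas are proved in Section \ref{sec:rest}.

We also use a consequence of Freedman's inequality \cite{Fre}. Let $X$ be a function of independent variables, each of which changes $X$ by at most $b$. Suppose that the $i$-th variable differs from some fixed value with probability at most $r_i$. The $i$-th Doob increment is then at most $b$ in absolute value and has conditional variance at most $b^2r_i$. Hence
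\begin{equation}\label{eq:freedman}
\Pr[|X-\E X|\ge t]\le2\exp\Big(-\frac{t^2}{2b^2\sum_ir_i+2bt}\Big).
\end{equation}

\section{Convergence -- Proof of Theorem \ref{thm:step}}\label{sec:conv}

Fix $m$. For functions $f,g$ on $\I(H)$ let
\[
\langle f,g\rangle_H=\sum_\sigma\omega(\sigma)f(\sigma)g(\sigma),\qquad
\D_H(f,g)=\sum_\sigma\sum_{u\in\sigma}\omega(\sigma)\big(f(\sigma)-f(\sigma-u)\big)\big(g(\sigma)-g(\sigma-u)\big).
\]
For a signed measure $\xi$ on $\I(H)$ and $T\ge1$, define the Hilbert norm
\[
\|\xi\|_{H,T}^2=\sup_{f\neq0}\frac{\xi(f)^2}{\langle f,f\rangle_H+T\,\D_H(f,f)} .
\]
If $F$ is an induced subgraph of $H$, $\xi$ is supported on $\I(F)$, and $T'\ge T$, then
\begin{equation}\label{eq:mono}
\|\xi\|^2_{H,T'}\le\|\xi\|^2_{F,T}\le\sum_\sigma\xi(\sigma)^2/\omega(\sigma).
\end{equation}
Write $[\sigma]$ for the unit mass at $\sigma$, and define
\begin{align*}
\ba(H,k,u)&=\omega_k\sum_{\tau\in\I_k(H)}\big(\mathbf 1\{u\in\tau\}-\mu_{H,k}(u\in\sigma)\big)[\tau],\\
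\bb(H,k)&=\omega_{k+1}z_{k+1}(H)\,(\mu_{H,k+1}-\mu_{H,k}).
\end{align*}
With $H=G_N$, put
\[
\cA(N,T)=\E\sum_{k,u}\frac{\|\ba(H,k,u)\|_{H,T}^2}{Z(H)},\qquad
\cB(N,T)=\E\sum_k\frac{(k+1)^2}{n}\,\frac{\|\bb(H,k)\|_{H,T}^2}{Z(H)} .
\]

\begin{theorem}\label{thm:key}
Let $\bar x$ be accessible. There is $c_0>0$ such that, for large $n$, all $m\in\M$ and all $T\ge1$,
\[
\cA(n,T)+\cB(n,T)\le C_d\,nT^{-1/2}+e^{-c_0n}.
\]
\end{theorem}
We prove this in Section \ref{sec:key}. Here we deduce Theorem \ref{thm:step}.

The kernel $P=P_m$ is an average of projections, so its spectrum lies in $[0,1]$. For $0\le f\le1$, the Dirichlet form of $P^sf$ is therefore at most $\max_{0\le t\le1}t^{2s}(1-t)\le1/s$. Each deletion has probability at least $1/(n(1+2\beta))$, so $\D(P^sf,P^sf)\le n(1+2\beta)Z/s$. Consequently
\begin{equation}\label{eq:test}
|\xi(P^sf)|\le\sqrt{2Z}\,\|\xi\|_{\G,T}\qquad\text{whenever }s\ge n(1+2\beta)T .
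\end{equation}

By Markov's inequality and a union bound, w.h.p.\ $\G$ is good and
\[
\sum_k\|\bb(\G,k)\|^2_{\G,T}/Z\le n^5\big(T^{-1/2}+e^{-c_0n}\big)
\]
for all $m\in\M$ and $T\in\{1,2,4,\dots,2^n\}$. Choose such a $T$ in $[\delta^{-24},2\delta^{-24})$. If $c$ is small, the right side is at most $2n^5\delta^{12}\le2\delta^7$.

Let $h=\lceil2\ln(1/\delta)\rceil$. By Lemma \ref{lem:size}(b), $q_k\ge\delta^2$ for $|k-m|\le h$. Also, $\nu_m$ and $\nu_{m'}$ give mass at most $\delta$ to the other sizes. Now $\bb(\G,k)=Zq_{k+1}(\mu_{k+1}-\mu_k)$. So \eqref{eq:test} with $s=\lceil\delta^{-26}\rceil$ gives, by telescoping,
\[
\|\mu_kP^s-\mu_mP^s\|_{TV}\le2h\,\delta^{3/2}\le\delta\qquad(|k-m|\le h).
\]
Thus both $\nu_{m'}P^s$ and $\nu_m=\nu_mP^s$ are within $2\delta$ of $\mu_mP^s$. Finally, $q_m\ge1/5$ by Lemma \ref{lem:size}(b). \qed

\section{Proof of Theorem \ref{thm:key}}\label{sec:key}

Spreading enters only through the next proposition, which is proved in Section \ref{sec:ext}.

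\begin{proposition}\label{prop:ext}
Let $F$ be good, and also $(B,c)$-spreading for $m$ if $\kappa\le L^8$. Let $\ell$ be normal. Let $\xi$ be a signed measure on $\I(F)$ with $|\xi|\le\omega$. For $T\ge T_0(d,B)$,
\[
\E\,\frac{\|\xi\|^2_{F^+,T/\gamma}}{Z(F^+)}\le\frac{CL^{-5}}{\beta^2d}\cdot\frac{\|\xi\|^2_{F,T}}{Z(F)}+\ngl .
\]
\end{proposition}

For a vertex $v$ of $H=G_N$, let $U$ be its set of neighbours. Write $H'=H-v$, $F=H'-U$ and $y_v=z_k(F)$. Define
\[
\bc(H,k,v)=\omega_{k+1}\Big(\sum_{\sigma\in\I_k(F)}[\sigma+v]-y_v\,\mu_{H',k}\Big),\qquad
\cC(N,T)=\E\sum_{k,v}\frac{\|\bc(H,k,v)\|^2_{H,T}}{Z(H)} .
\]
Note that $\omega_{k+1}\le2\beta\omega_k$ and $\sum_vy_v=(k+1)z_{k+1}(H)$. So \eqref{eq:mono} gives the crude bounds
\begin{equation}\label{eq:crude}
\|\ba(H,k+1,v)\|^2\le\omega_{k+1}y_v,\quad
\|\bb(H,k)\|^2\le C_dn^2\omega_kz_k(H),\quad
\|\bc(H,k,v)\|^2\le(1+2\beta)\omega_{k+1}y_v .
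\end{equation}
In particular $\cA,\cC\le C_dn$ and $\cB\le C_dn^3$.

Choose $c_1>0$ so that, for $N\ge(1-2c_1)n$, w.e.h.p.\ $G_N$ satisfies the hypotheses on $F$ in Proposition \ref{prop:ext}. Call $(H,k)$ {\em regular} if $H$ is good and $k\in W$. For these $N$, Lemmas \ref{lem:good} and \ref{lem:size}(b) give
\begin{equation}\label{eq:irreg}
\E\sum_kq_k(G_N)\,\mathbf 1\{(G_N,k)\text{ is not regular}\}=\ngl .
\end{equation}
In Steps 1--3 we assume $N\ge(1-c_1)n$. Then w.e.h.p.\ $F$ has at least $(1-2c_1)n$ vertices. All negligible terms are uniform in $m$, $N$ and $T$.

\paragraph{Step 1: bounding $\cA$.}
Suppose $(H',k)$ is regular, and let $\rho=y_v/z_{k+1}(H)$. Since $\rho\,z_{k+1}(H')=(1-\rho)y_v$, we have
\[
\ba(H,k+1,v)=(1-\rho)\Big(\bc(H,k,v)-\frac{y_v}{z_{k+1}(H')}\,\bb(H',k)\Big).
\]
The set $U$ is independent of $H'$. By (G3) and Lemma \ref{lem:size}(a),
\[
\E[y_v^2\mid H']=\sum_{\sigma,\tau\in\I_k(H')}(1-p)^{|\sigma\cup\tau|}\le(e^{1/8}+o(1))\,e^{-2kp}z_k(H')^2\le2\Big(\frac{(k+1)z_{k+1}(H')}{n}\Big)^2 .
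\]
If $(H',k)$ is not regular, \eqref{eq:crude} gives $\|\ba(H,k+1,v)\|^2/Z(H)\le2\beta q_k(H')$, and \eqref{eq:irreg} applies. Also $\ba(H,0,v)=0$. Sum over $k$ and $v$, using \eqref{eq:mono} and $Z(H)\ge Z(H')$:
\begin{equation}\label{eq:A}
\cA(N,T)\le2\,\cC(N,T)+4\,\cB(N-1,T)+\ngl .
\end{equation}

\paragraph{Step 2: bounding $\cB$.}
Let $t_v=y_v/z_k(H-v)\in[0,1]$, with $0/0=0$. We have $\ba(H,k,v)=\omega_kz_k(H-v)(\mu_{H,k}-\mu_{H-v,k})$. Summing the definition of $\bc$ over $v$ therefore gives
\[
(k+1)\,\bb(H,k)=\sum_v\bc(H,k,v)-\frac{\omega_{k+1}}{\omega_k}\sum_vt_v\,\ba(H,k,v).
\]
The number $t_v$ is the $\mu_{H,k}$-probability that $v$ has no neighbour in $\sigma$, given $v\notin\sigma$. Given $v\in\sigma$ this event is certain, so $t_v\le\mu_{H,k}(v\in\sigma\cup V_0(\sigma))$. For regular $(H,k)$ it follows that
\[
\beta^2\sum_vt_v^2\le2n\beta^2(x/d+e^{-x})=2n(\beta^2+\beta)x/d\le CnL^5/d .
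\]
Apply Cauchy--Schwarz to both sums. Using \eqref{eq:crude} and \eqref{eq:irreg} for the other pairs, we get
\begin{equation}\label{eq:B}
\cB(N,T)\le2\,\cC(N,T)+d^{-1/2}\cA(N,T)+\ngl .
\end{equation}

\paragraph{Step 3: bounding $\cC$.}
Let $T\ge T_0$ and $T'=T/\gamma$. Write
\[
\bc(H,k,v)=\omega_{k+1}\sum_{\sigma\in\I_k(F)}\big([\sigma+v]-[\sigma]\big)+\frac{\omega_{k+1}}{\omega_k}A(U),\qquad
A(U)=\omega_kz_k(F)(\mu_{F,k}-\mu_{H',k}).
\]
By Cauchy--Schwarz, the first term has squared norm at most $\omega_{k+1}y_v/T'$. These bounds sum to at most $nZ(H)/T'$.

Condition on $H'$, and let $\|\cdot\|=\|\cdot\|_{H',T'}$. Each vertex belongs to $U$ independently with probability $p$. Every $k$-set avoids $U$ with probability $(1-p)^k$, so $A(U)$ has mean zero. For $u\notin U$, with $\rho_u=\mu_{F,k}(u\in\sigma)$,
\[
A(U)-A(U+u)=\ba(F,k,u)+\rho_uA(U).
\]
The Efron--Stein inequality, applied to each coordinate in an orthonormal basis, gives
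\[
\E\|A(U)\|^2\le p\,\E\sum_{u\notin U}\|A(U)-A(U+u)\|^2
\le2p\,\E\sum_u\|\ba(F,k,u)\|^2+2p\,\E\Big[\|A(U)\|^2\sum_u\rho_u^2\Big].
\]
If $(F,k)$ is regular, then $2p\sum_u\rho_u^2\le1/2$, and this part of the last term can be moved to the left. Otherwise we use $\|A(U)\|^2\le\omega_kz_k(F)\le q_k(F)Z(H')$, which follows from \eqref{eq:mono}, together with \eqref{eq:irreg}. Hence, for a fixed $v$,
\[
\cC(N,T')\le\frac{2n}{T'}+32\beta^2d\ \E\sum_{k,u}\frac{\|\ba(F,k,u)\|^2_{H',T'}}{Z(H')}+\ngl .
\]

Now condition on $U$ instead, and let $\ell=|U|$. Then $F$ is a copy of $G_{N-1-\ell}$, and given $F$ the graph $H'$ is distributed as $F^+$. The measure $\ba(F,k,u)$ depends only on $F$ and is bounded by $\omega$. We use Proposition \ref{prop:ext} for normal $\ell$, and \eqref{eq:mono} for the other values:
\begin{equation}\label{eq:C}
\cC(N,T/\gamma)\le\frac{2n\gamma}{T}+\sum_\ell\Pr[|U|=\ell]\,\eta_\ell\,\cA(N-1-\ell,T)+\ngl .
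\end{equation}
Here $\eta_\ell=CL^{-5}$ for normal $\ell$, and $\eta_\ell=32\beta^2d$ otherwise.

\paragraph{Step 4: solving the recursion.}
Let $\cA(T)=\max_{N\le n}e^{-(n-N)/d}\cA(N,T)$, and define $\cB(T)$ and $\cC(T)$ in the same way. By \eqref{eq:crude}, the terms with $N<(1-c_1)n$ are negligible. So \eqref{eq:A} and \eqref{eq:B} give
\[
\cA(T)\le13\,\cC(T)+\ngl,\qquad\cB(T)\le3\,\cC(T)+\ngl .
\]
The probability that $|U|$ is not normal is at most $e^{-d/(CL^2)}$, and $\E e^{2|U|/d}\le C$. Thus $\sum_\ell\Pr[|U|=\ell]\,\eta_\ell\,e^{(\ell+1)/d}\le CL^{-5}$. Since $\sqrt\gamma=L^{-4}$, inequality \eqref{eq:C} yields
\[
\cC(T/\gamma)\le2n\gamma/T+\tfrac12\sqrt\gamma\;\cC(T)+e^{-cn}.
\]
Starting from $\cC(T_0)\le C_dn$, induction gives $\cC(T)\le C_dnT^{-1/2}+2e^{-cn}$ for $T=T_0\gamma^{-i}$, $i\ge0$. Monotonicity in $T$ and \eqref{eq:crude} extend this to all $T\ge1$, with a larger $C_d$. \qed

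\subsection{Proof of Proposition \ref{prop:ext}}\label{sec:ext}

By Lemma \ref{lem:growth}(a) and \eqref{eq:mono}, the left side is at most
\[
\big(Ce^{-x}\,\E\|\xi\|^2_{F^+,T/\gamma}+d^{-2}\|\xi\|^2_{F,T}\big)/Z(F).
\]
The second term is small enough because $\beta\le CL^2$. For the first, note that $\beta^2de^{-x}=\beta x=x^3/\kappa$. If $\kappa>L^8$, this is at most $CL^{-5}$, and \eqref{eq:mono} completes the proof. Otherwise, as $\beta x\le CL^3$, it suffices to show that
\begin{equation}\label{eq:gain}
\E\|\xi\|^2_{F^+,T/\gamma}\le C\gamma\|\xi\|^2_{F,T}+\ngl\cdot Z(F).
\end{equation}

Let $g$ minimise $\langle g-\xi/\omega,g-\xi/\omega\rangle_F+T\D_F(g,g)$. Truncating to $[-1,1]$ increases neither term, so $|g|\le1$. The first-order condition gives, for all $f$,
\begin{equation}\label{eq:riesz}
\xi(f)=\langle g,f\rangle_F+T\D_F(g,f),\qquad\text{and so}\qquad\|\xi\|^2_{F,T}=\langle g,g\rangle_F+T\D_F(g,g).
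\end{equation}

Take $f$ on $\I(F^+)$ with $\langle f,f\rangle+(T/\gamma)\D(f,f)=1$, where the forms refer to $F^+$. Let $\tilde f(\sigma)=f(\sigma\setminus S)$. Then $f(\sigma)-\tilde f(\sigma)$ is a sum of at most $B$ differences $f(\tau)-f(\tau-u)$ with $\sigma\setminus S\subseteq\tau\subseteq\sigma$. Each pair $(\tau,u)$ arises from at most $2^B$ sets $\sigma$, and these satisfy $\omega(\sigma)\le(1+2\beta)^B\omega(\tau)$. Thus $\langle f-\tilde f,f-\tilde f\rangle\le C_d\D(f,f)$. Applying (S1) to $f^2$, we obtain, for $T_0$ large,
\[
\sum_{\sigma\in\cS}\omega f^2\le2\gamma\langle\tilde f,\tilde f\rangle+2\langle f-\tilde f,f-\tilde f\rangle\le4\gamma\langle f,f\rangle+C_d\D(f,f)\le4\gamma .
\]
In \eqref{eq:riesz}, split $\langle g,f\rangle_F$ according to whether $\sigma\in\cS$. Cauchy--Schwarz on the three resulting terms gives
\[
\xi(f)^2\le3\Big(4\gamma\langle g,g\rangle_F+\sum_{\sigma\in\I(F)\setminus\cS}\omega g^2+\gamma T\D_F(g,g)\Big).
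\]
The right side does not depend on $f$, and $g$ does not depend on $F^+$. By (S2) and $|g|\le1$, the middle sum has expectation at most $\gamma\langle g,g\rangle_F+e^{-cn}Z(F)$. This proves \eqref{eq:gain}. \qed

\section{Escape Paths \& Proof of Theorem \ref{thm:access}(a)}\label{sec:paths}

Fix $m$ with $x\le L+\ln L-\epsilon$ and $\kappa\le L^8$. Then $x\ge L/2$ and $\kappa\ge1+\epsilon$. View each vertex of $V_2(\sigma)$ as an edge between its two neighbours in $\sigma$. The resulting graph on $\sigma$ has mean degree about $\kappa$, so it is supercritical. We use its paths to move occupied vertices out of the way.

Let $j$ be the least positive integer with $\kappa^j\ge x$, and let $M=\kappa^j/x\ge1$. Note that $j=O(\ln L)$. A vertex is {\em $D$-plain} in a graph if its ball of radius $2j$ induces a tree and contains only vertices of degree at most $D$. Changing one edge affects the balls of at most $CD^{2j+1}$ vertices that are $D$-plain before or after the change.

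\begin{definition}
Let $\Gamma=(w_1,u_1,\dots,w_j,u_j)$ be a path with $w_1=w$.
\begin{itemize}
\item It is an {\em escape path} at $w$ for $\sigma$ if the neighbours of $u_i$ in $\sigma$ are exactly $w_i,w_{i+1}$ for $i<j$, and $w_j$ is the only neighbour of $u_j$ in $\sigma$.
\item It is a {\em return path} at $w$ for $\tau$ if the neighbours of $w_i$ in $\tau$ are exactly $u_{i-1},u_i$ for $i>1$, and $u_1$ is the only neighbour of $w_1$ in $\tau$.
\end{itemize}
\end{definition}

Let $\Gamma$ be an escape path at a plain vertex $w$. Then $\tau=\sigma\triangle\Gamma$ is independent, $|\tau|=|\sigma|$, and $\Gamma$ is a return path for $\tau$. Because the ball is a tree, we also have:
\begin{itemize}
\item[$(*)$] Any other return path at $w$ for $\tau$ follows $\Gamma$ up to some $u_i$ with $i<j$, steps to a vertex of $V_1(\sigma)$, and then alternates between $\sigma$ and $V_2(\sigma)$.
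\end{itemize}
In particular, all these paths lie in the subgraph $K$ induced by $\sigma\cup V_1(\sigma)\cup V_2(\sigma)$.

Call $\Gamma$ {\em admissible} if $K$ contains at most $4j\kappa^{j-1}$ return paths at $w$ for $\sigma\triangle\Gamma$. Call $w\in\sigma$ {\em mobile} if it is $L^{10}$-plain in $K$ and has at least $M/3$ admissible escape paths.

\begin{lemma}\label{lem:mobile}
For $(1-1/d)n\le N\le n$, w.e.h.p.\ $F=G_N$ has the following properties.
\begin{itemize}
\item[\rm(i)] At most $nd^{-10}$ vertices are not $2d$-plain.
\item[\rm(ii)] Outside a family of negligible $\nu_{F,m}$-measure, every $\sigma$ has $|\sigma|\in W$, $p|V_1(\sigma)|\le2\kappa$, and at least $|\sigma|/(40j)$ mobile vertices.
\end{itemize}
\end{lemma}

The proof is in Section \ref{sec:mobile}. We now show that such an $F$ is spreading.

Let $\mathcal E$ be the event that:
\begin{itemize}
\item the fresh vertices have degree at most $2d$, are pairwise non-adjacent, and share no neighbour;
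\item their neighbours are $2d$-plain and at pairwise distance more than $4j$ in $F$.
\end{itemize}
Each plain vertex is within distance $4j$ of only boundedly many others. So (i) gives $\Pr[\mathcal E]\ge1-1/d$. Off $\mathcal E$, let $S$ and $\cS$ be empty. On $\mathcal E$, let $S$ consist of the fresh vertices and the balls of radius $2j$ in $F$ around their neighbours. Then $|S|\le C_d$.

A fresh vertex is {\em usable} for $\sigma$ if it has exactly two neighbours in $\sigma$, both mobile, and at most $4\kappa$ neighbours in $V_1(\sigma)$. Let $\sigma$ be as in (ii), with $k=|\sigma|$. The fresh vertices are usable independently, each with probability at least
\[
\frac12\binom{\lceil k/(40j)\rceil}{2}p^2(1-p)^k\ge\frac{x^2e^{-x}}{Cj^2}=\frac{\kappa x}{Cj^2d}.
\]
Choose $h=\lceil\kappa x/(C'j^2)\rceil$ so that the expected number of usable vertices is at least $2h$. Note that $h\ge\sqrt L$. On $\mathcal E$, let $\cS$ consist of the sets with at least $h$ usable vertices. Then $\Pr[\sigma\notin\cS]\le1/d+e^{-h/4}\le\gamma$, which is (S2).

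For (S1), map $\sigma\in\cS$ to a random set $\tau$ as follows. Choose nine usable vertices uniformly. For each of their eighteen neighbours in $\sigma$, choose a uniform admissible escape path and switch $\sigma$ along it. Then add the nine vertices. On $\mathcal E$ the paths are disjoint and mutually non-adjacent, and only their first vertices have fresh neighbours. So $\tau\in\I(F^+)$, $\tau\setminus S=\sigma\setminus S$, and $\omega(\sigma)\le(2/\beta)^9\omega(\tau)$. Each choice has probability at most $(9/h)^9(3/M)^{18}$.

We count the choices, over all $\sigma$, that lead to a given $\tau$. The set $\tau$ determines the nine fresh vertices. Let $u$ be one of them, and let $\tau'=\tau\cap V(F)$. The two paths for $u$ start at neighbours of $u$ in $V_1(\tau')$, taken in $F$. For any preimage $\sigma$, these neighbours are the two starting vertices and the neighbours of $u$ in $V_1(\sigma)$. So there are at most $4\kappa+2\le6\kappa$ of them.

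Suppose some preimage $\sigma$ uses a path $\Gamma$ at $w$. Then $\tau'$ agrees with $\sigma\triangle\Gamma$ on the ball around $w$. By $(*)$ and admissibility, $\tau'$ has at most $4j\kappa^{j-1}$ return paths at $w$ in $F$. The eighteen paths determine $\sigma$, so there are at most $(24j\kappa^j)^{18}$ choices. Using $x^2/\beta=\kappa$,
\[
\sum_{\sigma\in\cS}\frac{\omega(\sigma)}{\omega(\tau)}\Pr[\sigma\mapsto\tau]\le\Big(\frac{18\,(72jx)^2}{\beta h}\Big)^9\le\Big(\frac{Cj^4}{x}\Big)^9\le L^{-8}.
\]
Multiplying by $\omega(\tau)f(\tau\setminus S)$ and summing over $\tau$ gives (S1). \qed

\subsection{Proof of Lemma \ref{lem:mobile}}\label{sec:mobile}

A vertex fails to be $2d$-plain with probability at most $(2d)^{2j+1}e^{-d/4}+o(1)$. Part (i) follows from \eqref{eq:freedman} applied to the edge indicators.

For (ii), by Lemmas \ref{lem:good} and \ref{lem:size}(b), we may fix a set $\sigma$ of size $k\in W$ and condition on its being independent. We must bound the failure probability by $e^{-3\Delta}$. The sizes $|V_1|$ and $|V_2|$ are binomial. Outside an event of probability $e^{-n/(CdL^2)}$, the numbers
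\[
\theta_1=|V_1|/k,\qquad\theta_2=2|V_2|/k,\qquad\theta_3=p|V_1|
\]
equal $\kappa/x$, $\kappa$ and $\kappa$ respectively, up to factors $1+O(1/L)$. Condition on such sets $V_1,V_2$. Each vertex of $V_i$ now picks $i$ uniform neighbours in $\sigma$, and each pair inside $V_1\cup V_2$ is an edge with probability $p$. All these choices are independent.

Up to an error $o(1)$, the ball of $K$ around $w\in\sigma$ is a multitype Galton--Watson tree. In it, a vertex of $\sigma$ has ${\rm Po}(\theta_i)$ children in $V_i$, and a vertex of $V_2$ has ${\rm Po}(\theta_3)$ children in $V_1$. All mean degrees are at most $L^9$. So a degree above $L^{10}$ occurs in the ball with probability at most $1/d$.

Let $a$ be the number of escape paths at the root. Then $a$ is ${\rm Po}(\theta_1Y)$, where $Y$ is the size of generation $j-1$ in a ${\rm Po}(\theta_2)$ branching process. Since $\theta_2\ge1$, we have $\E Y^2=\sum_{i=j-1}^{2j-2}\theta_2^i\le j\theta_2^{2j-2}$. Since $j/L=o_d(1)$,
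\[
\E a=(1+o_d(1))M,\qquad\E a^2\le3jM^2 .
\]
Condition on the escape paths. By $(*)$, the expected number of return paths for any one of them is
\[
1+\sum_{i=1}^{j-1}\theta_3\theta_2^{j-i-1}\le(1+o_d(1))\,j\kappa^{j-1}.
\]
By Markov's inequality, the number $a'\le a$ of admissible paths has $\E a'\ge2M/3$. The Paley--Zygmund inequality gives $\Pr[a'\ge M/3]\ge1/(27j)$. Thus the expected number of mobile vertices is at least $k/(30j)$.

Apply \eqref{eq:freedman} to the independent choices above. We have $b\le CL^{10(2j+1)}=d^{o_d(1)}$ and $\sum_ir_i\le nL^{19}/d$, and we take $t=n/d\le k/(120j)$. The failure probability is at most $\exp(-nd^{-1-o_d(1)})$, which is much smaller than $e^{-3\Delta}$. \qed

\section{Non-reconstruction \& Proof of Theorem \ref{thm:access}(b)}\label{sec:nr}

Non-reconstruction is a statement about averages, while spreading must hold outside an exponentially small event. We bridge this gap by proving that local statistics are exponentially concentrated.

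Let $\lambda_*$ be the fugacity with $x_{\lambda_*}=L+\ln L+4$, and let $J=[L,\lambda_*]$. Note that $x_L=L$. The {\em type} of radius $r$ of a vertex $v$ in $(H,\sigma)$ records, up to isomorphism, the rooted graph induced by $B_r(v)$, the degrees in $H$ of its vertices, and $\sigma\cap B_r(v)$. Let $\Phi_\ty(H,\sigma)$ be the number of vertices of type $\ty$. Changing one edge or one spin changes $\Phi_\ty$ by at most a constant depending on $\ty$.

\begin{proposition}\label{prop:conc}
There is a continuous, strictly increasing function $\alpha$ on $J$ such that, for $\lambda\in J$ and $\eta>0$, w.e.h.p.\ $\pi_{G_N,\lambda}\big(\big||\sigma|/n-\alpha(\lambda)\big|>\eta\big)$ is negligible. Moreover, every sequence $n\to\infty$ has a subsequence along which the same holds for each $\Phi_\ty/n$, with limits $f_\ty(\lambda)$. Both statements hold, with the same limits, for any $N=n-o(n)$.
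\end{proposition}

By Lemma \ref{lem:size}(c), $|d\alpha(\lambda)-x_\lambda|\le1/L$.

\begin{proposition}\label{prop:nr}
Let $\lambda_1\in J$, and suppose that non-reconstruction holds throughout $[L,\lambda_1]$. Then $d\alpha(\lambda_1)$ is accessible.
\end{proposition}

\begin{lemma}\label{lem:upper}
$\lrec(d)\le\lambda_*\le60\ln^2d$.
\end{lemma}

The next three subsections prove these statements. Given them, let $\lambda<\lrec(d)$. If $\lambda\le L$, take $\bar x=L+1$ and use Theorem \ref{thm:access}(a) and Lemma \ref{lem:size}(c). Otherwise choose $\lambda_1\in(\lambda,\lrec(d))\subseteq J$ and a rational $\bar x\in(d\alpha(\lambda),d\alpha(\lambda_1))$. This $\bar x$ is accessible by Proposition \ref{prop:nr}. Sizes outside $\M$ have negligible mass by Proposition \ref{prop:conc}. This proves Theorem \ref{thm:access}(b).

\subsection{Proof of Proposition \ref{prop:conc}}

Fix a type $\ty$. For $\zeta=(\theta,t)$ let $Z^\zeta(H)=\sum_{\sigma\in\I(H)}e^{\theta|\sigma|+t\Phi_\ty(H,\sigma)}$. The functions $n^{-1}\E\ln Z^\zeta(\G)$ are convex and uniformly Lipschitz. By a diagonal argument they converge along a subsequence, for all types simultaneously. Call the limit $\varphi(\zeta)$. It is unchanged if $\G$ is replaced by $G_N$ with $N=n-o(n)$.

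One edge changes $\ln Z^\zeta$ by a bounded amount. So by \eqref{eq:freedman}, $n^{-1}\ln Z^\zeta$ is within any fixed distance of $\varphi(\zeta)$ w.e.h.p. Suppose $\varphi$ is differentiable at $\zeta$. Then Chernoff's bound shows that $(|\sigma|,\Phi_\ty)/n$ is exponentially concentrated at $\nabla\varphi(\zeta)$ under the corresponding Gibbs measure.

It therefore suffices to prove that $\varphi$ is differentiable at $(\ln\lambda,0)$ for each $\lambda\in J$. Indeed, $\alpha(\lambda)=\partial_\theta\varphi(\ln\lambda,0)$ is then continuous by convexity. It is strictly increasing because isolated vertices contribute the strictly convex term $e^{-d}\ln(1+e^\theta)$ to $\varphi(\theta,0)$. No subsequence is needed for $\alpha$, because Bayati, Gamarnik and Tetali \cite{BGT} proved that $n^{-1}\ln\sum_k\lambda^kz_k(\G)$ converges in probability for every $\lambda\ge1$.

Let $\zeta,\zeta'$ be points of differentiability within a small distance $\eta$ of $(\ln\lambda,0)$. We show that
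\begin{equation}\label{eq:grad}
|\nabla\varphi(\zeta)-\nabla\varphi(\zeta')|=O(\eta).
\end{equation}
In this subsection, constants multiplying $\eta$ may depend on $d$ and $\ty$. The subdifferential of a finite convex function is the convex hull of the limits of nearby gradients \cite[Theorem 25.6]{Roc}. So \eqref{eq:grad} implies differentiability.

Let $\pi_H,\pi'_H$ be the Gibbs measures for $\zeta,\zeta'$, with vertex marginals $\rho_u(H),\rho'_u(H)$. Let $\alpha_0,\alpha_0'$ be their limiting values of $|\sigma|/n$, and put $a=e^{-d\alpha_0}$ and $a'=e^{-d\alpha_0'}$. Both measures have density at most $e^{4\eta n}$ with respect to $\pi_{H,\lambda}$. So for good $H$ and small $\eta$, Lemma \ref{lem:size}(c) and (G3) show that they meet the conditions on $\varrho$ in Lemma \ref{lem:growth}(b). In particular $a,a'=(1+O(1/L))e^{-x_\lambda}$. Define
\[
X=\sup_{i\ge0}\ \limsup_n\ \E\big(\rho_v(G_{n-i})-\rho'_v(G_{n-i})\big)^2 .
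\]
We first prove that $X=O(\eta^2)$.

\paragraph{Fluctuations.}
Let $H=G_{n-i}$, and define $U,H',F$ from $v$ as in Section \ref{sec:key}. Put
\[
Y=\pi_{H'}(\sigma\cap U=\emptyset)/a,\qquad Y'=\pi'_{H'}(\sigma\cap U=\emptyset)/a'.
\]
Both are at most $dL^2$, and their conditional means given $H'$ tend to $1$ in probability. The overlap bound gives $\E Y'^2\le2$.

Let $\tilde\rho_u=\pi_{H'}(u\in\sigma\mid\sigma\cap U=\emptyset)$, and define $\tilde\rho'_u$ likewise. Adding $u$ to $U$ decreases $Y$ by $Y\tilde\rho_u$. With probability $1-o(1)$ we have $\sum_u(\tilde\rho_u')^2\le n/(4d)$. So, as in Step 3, the Efron--Stein inequality gives
\[
\E(Y-Y')^2\le4p\,\E\Big[Y^2\sum_u(\tilde\rho_u-\tilde\rho'_u)^2\Big]+o(1).
\]
Deleting $U$ changes $\Phi_\ty$ by at most a constant times $Q=\sum_{w\in U}(1+\deg w)$. Therefore $\tilde\rho_u=\rho_u(F)+O(\eta Q)$, and similarly for $\tilde\rho'_u$. For the same reason, $1/(aY)$ is $e^{O(\eta Q)}$ times the quantity in Lemma \ref{lem:growth}(b) with $\varrho=\pi_F$.

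For good $F$, normal $|U|$ and small $\eta$, it follows that $\Pr[Y>C\mid F,U]\le2d^{-2}$, and so $\E[Y^2\mid F,U]\le CL^4$. The other values of $|U|$ have total probability at most $d^{-2}$. Given $U$, the graph $F$ is a copy of $G_{n-i-1-|U|}$. Hence
\begin{equation}\label{eq:YY}
\E(Y-Y')^2\le CdL^4X+O(\eta^2)+o(1).
\end{equation}

\paragraph{Means.}
Let $\psi(y)=y/(1+y)$. Then $\rho_v(H)=\psi(\lambda aY)+O(\eta(1+|U|))$, and similarly for $\rho'_v(H)$. Up to an error $O(\eta)$ in mean square norm, $\rho_v-\rho'_v=R_1+R_2$, where
\[
R_1=\psi(\lambda aY)-\psi(\lambda aY'),\qquad R_2=\psi(\lambda aY')-\psi(\lambda a'Y').
\]
Since $\lambda a\le CL/d$, inequality \eqref{eq:YY} gives $\|R_1\|_2\le CL^3\sqrt{X/d}+O(\eta)+o(1)$.

The sign of $R_2$ is always that of $a-a'$. This is opposite to the sign of $\alpha_0-\alpha'_0=\lim\E(\rho_v-\rho'_v)$. Therefore $\E|R_2|\le\|R_1\|_2+O(\eta)+o(1)$.

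Next, $\|R_2\|_2\le2\lambda|a-a'|$. We also have $\E[Y';Y'\le4]\ge1/2-o(1)$, and on the event $Y'\le4$ the relevant slope of $\psi$ is at least $1/2$. So $\E|R_2|\ge\lambda|a-a'|/5$, and $\|R_2\|_2\le10\,\E|R_2|$. Altogether
\[
\sqrt X\le CL^3\sqrt{X/d}+O(\eta),
\]
and thus $X=O(\eta^2)$. In particular $|\alpha_0-\alpha_0'|=O(\eta)$.

\paragraph{From vertices to types.}
We have $\partial_t\varphi(\zeta)=\lim\E\,\pi_\G(v\text{ has type }\ty)$. Condition on the ball $B_r(v)$ and its degrees being as in $\ty$. Then $H=\G-B_r(v)$ is a copy of $G_{n-|B_r(v)|}$. The edges leaving the ball end in a bounded set $U$ of uniform vertices of $H$, which are distinct with probability $1-o(1)$. For $u_1,\dots,u_i\in U$, up to an error $O(\eta)$ in mean,
\[
\pi_H(u_1,\dots,u_i\notin\sigma)=\prod_{l\le i}\big(1-\rho_{u_l}(H-u_1-\dots-u_{l-1})\big).
\]
By the bound on $X$ and inclusion--exclusion, the laws of $\sigma\cap U$ under $\pi_H$ and $\pi'_H$ are $O(\eta)+o(1)$ apart in mean.

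Up to $O(\eta)$, the law of the configuration on the ball is obtained from the law of $\sigma\cap U$ by weighting each compatible configuration $\tau$ by $\lambda^{|\tau|}$ and normalising. The normaliser is at least $1$, so this map is Lipschitz. This proves \eqref{eq:grad}. \qed

\subsection{Proof of Proposition \ref{prop:nr}}

By Theorem \ref{thm:access}(a), only sizes with $mp\ge L+1$ need attention. Suppose the proposition fails. Then there are $n_i\to\infty$, such sizes $m_i$, and $N_i\ge(1-1/i)n_i$ for which $G_{N_i}$ fails to be $(i,1/i)$-spreading with probability more than $e^{-n_i/i}$. Pass to a subsequence as in Proposition \ref{prop:conc} along which $m/n$ converges. By continuity, the limit is $\alpha(\lambda)$ for some $\lambda\in[L,\lambda_1]$. We get a contradiction by showing that along this subsequence $G_N$ is $(B,c)$-spreading w.e.h.p., for fixed $B$ and $c$.

\paragraph{Type frequencies under $\nu_m$.}
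Let $\eta>0$ be small. W.e.h.p.\ $G_N$ is good and some size within $\eta n$ of $m$ has $\pi_\lambda$-mass at least $1/(2n+2)$. By Lemma \ref{lem:size}(a), every size within $\eta n$ of $m$ then has $\pi_\lambda$-mass at least $e^{-C_d\eta n}$. By Lemma \ref{lem:size}(b), these sizes carry all but a negligible part of $\nu_m$. Conditional on the size, the two measures agree. Since $\eta$ is arbitrary, each $\Phi_\ty/n$ is exponentially concentrated at $f_\ty(\lambda)$ under $\nu_m$ too.

\paragraph{Using non-reconstruction.}
Fix a normal $\ell$. Let $S_0$ be the set of vertices of $F^+$ within distance $r-1$ of a fresh vertex. For $\sigma\in\I(F)$ put
\[
\Xi(\sigma)=\sum_{\tau\in\I(F^+):\ \tau\setminus S_0=\sigma\setminus S_0}\lambda^{|\tau|}\ \Big/\sum_{\tau\in\I(F):\ \tau\setminus S_0=\sigma\setminus S_0}\lambda^{|\tau|}.
\]
Condition $\G$ on $\deg v=\ell$, and view $\G-v$ as $F^+$, the fresh vertices being the neighbours of $v$. Given the configuration outside $B_r(v)$, the odds that $v$ is occupied are $\lambda/\Xi$. By Lemma \ref{lem:growth}(b), the unconditional odds are at most $C\lambda/d$ with probability $1-d^{-2}-o(1)$.

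Given that $v$ is occupied, the rest of the set has law $\pi_{F,\lambda}$. The probability of $\deg v=\ell$ is bounded away from zero, and so is the marginal of $v$ on that event. Hence \eqref{eq:nr} provides an $r$ such that, for large $n$,
\[
\Pr[\Xi(\sigma)<2/\gamma]\le2d^{-2}\qquad\text{when }F=G_{n-1-\ell}\text{ and }\sigma\sim\pi_{F,\lambda}.
\]

Let $\mathcal E$ be the event that $\Xi(\sigma)\ge2/\gamma$, that the fresh vertices are non-adjacent with at most $B_0$ edges in total, and that the other ends of these edges have types in $\mathcal T$ and disjoint $r$-balls in $F$. Here $\mathcal T$ is a finite set of types of radius $r$. For large $B_0$ and $\mathcal T$, we have $\Pr[\mathcal E]\ge1-3d^{-2}$.

For any given pair $(F,\sigma)$ with $n-o(n)$ vertices, the probability of $\mathcal E$ over $F^+$ is a fixed polynomial in $(\Phi_\ty/n)_{\ty\in\mathcal T}$, plus $o(1)$. This is because $\Xi$ is determined by the types of the neighbours when their balls are disjoint. The polynomial is therefore at least $1-3d^{-2}$ at $(f_\ty(\lambda))_\ty$. So for $F=G_N$, w.e.h.p., all $\sigma$ outside a family of negligible $\nu_m$-measure have $\Pr[\mathcal E]\ge1-4d^{-2}$. On $\mathcal E$ we have $|S_0|\le B_1$ for a constant $B_1$.

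\paragraph{Fixing the size.}
Let $S$ consist of $S_0$ and $b$ uniformly chosen isolated vertices of $F^+$ outside $S_0$, where $b$ is a large constant. If this is impossible, or if $|S_0|>B_1$, let $S$ and $\cS$ be empty. Call two sets equivalent if they have the same size and agree outside $S$. Let $\cS$ consist of those $\sigma\in\I(F)$ whose class in $\I(F^+)$ is at least $1/\gamma$ times as large as their class in $\I(F)$. Since $\omega$ is constant on classes, (S1) holds.

Suppose $\sigma$ contains $i$ of the $b$ chosen vertices. A configuration on $S_0$ that is compatible with $\sigma\setminus S$ and has $h$ more vertices than $\sigma\cap S_0$ extends to exactly $\binom b{i-h}$ members of the class. Here $|h|\le B_1$. If $b$ is large and $i/b$ is close to $\lambda/(1+\lambda)$, this number is within a factor $\sqrt2$ of $\binom bi\lambda^h$. In that case $\Xi(\sigma)\ge2/\gamma$ implies $\sigma\in\cS$.

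Occupied and unoccupied isolated vertices are types, with positive limiting frequencies in ratio $\lambda$. So, outside a further negligible family of sets $\sigma$, the condition on $i/b$ holds with probability at least $1-d^{-2}$. Thus $\Pr[\sigma\notin\cS]\le5d^{-2}\le\gamma$, which is (S2). \qed

\subsection{Proof of Lemma \ref{lem:upper}}

We have $\lambda_*=(e^4+o_d(1))L^2\le60L^2$. Suppose that $\lrec(d)>\lambda_*$. By Proposition \ref{prop:nr}, Theorem \ref{thm:key} applies to $m=\lfloor\alpha(\lambda_*)n\rfloor$, for which $\kappa=(1+o_d(1))e^{-4}$. Run $P_m$ from $\sigma_0\sim\mu_m$ for $s=n^3$ steps. For good $\G$, the law of each $\sigma_t$ is at most $5\nu_m$.

Let $i=\lceil n/d\rceil$ and $i'=i-\lceil n/(dL)\rceil$. Condition on a fixed $m$-set $\sigma$ being independent. The expected number of independent $\tau$ with $|\sigma\setminus\tau|=i$ and $|\tau\setminus\sigma|=i'$ is at most
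\[
\binom mi\binom n{i'}(1-p)^{(m-i)i'}\le\big((1+o_d(1))e^3\kappa\big)^i\le e^{-i/2}.
\]
By Lemma \ref{lem:good}, $\sigma_0$ has no such $\tau$ with probability $1-o(1)$. By Lemma \ref{lem:size}(b), all $|\sigma_t|$ lie in $W$ with probability $1-o(1)$. On these events $|\sigma_0\setminus\sigma_t|$ never reaches $i$, since a subset of $\sigma_t$ would then be such a $\tau$. So w.h.p.\ the expected overlap $|\sigma_0\cap\sigma_s|$ is at least $m-i-o(n)\ge2n/d$.

On the other hand, Theorem \ref{thm:key} with $T=n$ gives $\sum_u\|\ba(\G,m,u)\|^2/Z\le n^{3/4}$ w.h.p. Apply \eqref{eq:test} to $\xi=\ba(\G,m,u)$ and $f=\mathbf 1\{u\in\sigma\}$, and sum over $u$ using Cauchy--Schwarz. The expected overlap is then
\[
\sum_u\mu_m(u\in\sigma)\Pr[u\in\sigma_s]+o(n)\le5\,(\mu_m\otimes\nu_m)(|\sigma\cap\tau|)+o(n)\le n/d,
\]
by (G3). This is a contradiction. \qed

\section{Remaining Proofs}\label{sec:rest}

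\subsection{Proof of Lemma \ref{lem:good}}

We combine a second moment bound with concentration, following Frieze \cite{Fri}. Transferring properties from the planted model at a small exponential cost is the approach of Coja-Oghlan and Efthymiou \cite{CE}.

Let $kp,k'p\le1.1L$. The expected number of pairs in $\I_k\times\I_{k'}$ with overlap $i$ is $\bar z_k\bar z_{k'}\Pr[I=i](1-p)^{-\binom i2}$, where $I$ is the overlap of two uniform sets. With $y=pi$,
\[
\Pr[I=i](1-p)^{-\binom i2}\le\Big(\frac{ekk'}{iN}e^{0.51y}\Big)^i\le\Big(\frac{4L^2e^{0.51y}}{yd}\Big)^i .
\]
The logarithm of the last base is convex in $y$, and is at most $-1$ at $y=d^{-3/4}$ and at $y=1.1L$. So overlaps $i\ge nd^{-7/4}$ contribute at most $\bar z_k\bar z_{k'}e^{-i}$ each. The smaller overlaps contribute at most $\bar z_k\bar z_{k'}\exp(nd^{-5/2})$ in total. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:pz}
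\Pr[z_m\ge\bar z_m/2]\ge\tfrac18\exp(-nd^{-5/2})\qquad(mp\le1.1L).
\end{equation}

In this proof we allow $1/20\le mp\le1.1L$. The ratio $\beta\bar z_{k+1}/\bar z_k=\beta(N-k)(1-p)^k/(k+1)$ decreases in $k$, and it is $1+O(L/d)$ at $k=m-1$ and $k=m$. Hence
\begin{equation}\label{eq:tent}
\omega_k\bar z_k\le(2/3)^{|k-m|}\omega_m\bar z_m .
\end{equation}
Since $Z(H-v)\le Z(H)\le(1+2\beta)Z(H-v)$, the edges at one vertex change $\ln Z$ by at most $L$. Vertex exposure gives
\[
\Pr[|\ln Z-\E\ln Z|\ge t]\le2e^{-2t^2/(nL^2)}.
\]
Let $\Delta_0=nd^{-6/5}$. For $t=\Delta_0/3$ this tail is smaller than the right side of \eqref{eq:pz}. So w.e.h.p.\ $Z\ge e^{-\Delta_0}\omega_m\bar z_m$. By Markov's inequality, w.e.h.p.\ $z_k\le e^{\Delta_0}\bar z_k$ for all $k$.

On these events some $k'$ has $\omega_{k'}z_{k'}\ge e^{-2\Delta_0}\omega_m\bar z_m$. By \eqref{eq:tent}, $|k'-m|\le8\Delta_0$ and $z_{k'}\ge e^{-2\Delta_0}\bar z_{k'}$. Given $k\in\Lambda$, take $m=k+\lceil8\Delta_0\rceil$, so that $0\le k'-k\le17\Delta_0$. Subsets of independent sets are independent, so $z_k/\binom Nk\ge z_{k'}/\binom N{k'}$. Therefore
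\[
z_k/\bar z_k\ge e^{-2\Delta_0}(1-p)^{k'(k'-k)}\ge e^{-CL\Delta_0}\ge e^{-\Delta}.
\]
This proves (G1).

For the second assertion of the lemma, the expected number of failing sets is at most $e^{-3\Delta}\bar z_k$. Markov's inequality and (G1) finish the argument. To get (G2), apply this assertion to $|V_0(\sigma)|$. Given that $\sigma$ is independent, it is binomial with mean $(1+O(L/d))ne^{-kp}\ge nd^{-1.05}/2$, so Chernoff's bound suffices. Finally, the expected number of pairs with overlap above $n/(8d)$ is at most $2\bar z_k\bar z_{k'}e^{-n/(8d)}$. So (G3) follows from Markov's inequality and (G1). \qed

\subsection{Proof of Lemma \ref{lem:size}}

The identity in (a) is double counting, and its estimate is (G2). The sum of the squared marginals is the expected overlap of two samples, so (G3) bounds it.

For (b), by (G1) and \eqref{eq:tent} the sizes outside $W$ have mass at most $6e^{2\Delta}(2/3)^{n/(dL)}$. Inside $W$, part (a) shows that each step away from $m$ multiplies $q_k$ by $1/2+O(1/L)$. Hence $1\le4q_m+\ngl$, and both bounds follow.

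For (c), the ratio $\lambda\bar z_{k+1}/\bar z_k$ decreases in $k$. For $k\in\Lambda$ and $y=kp$, it equals $(x_\lambda/y)e^{x_\lambda-y}(1+O(L/d))$. So it is at most $e^{-1/(3L)}$ for $y\ge x_\lambda+1/(2L)$, and at least $e^{1/(3L)}$ for $y\le x_\lambda-1/(2L)$. Each term $\lambda^k\bar z_k$ with $|y-x_\lambda|>1/L$ is thus at most $e^{-n/(7dL^2)}$ times a term with index in $\Lambda$. Now apply (G1). \qed

\subsection{Proof of Lemma \ref{lem:growth}}

Add the fresh vertices one at a time, giving graphs $F=F_0,F_1,\dots,F_\ell=F^+$. Let $U_i$ be the set of neighbours in $F_i$ of the next vertex. Put $r(\sigma)=\omega_{|\sigma|+1}/\omega_{|\sigma|}\le2\beta$. Then $Z(F_{i+1})/Z(F_i)=1+R_i$, where
\[
R_i=\sum_\sigma\nu_{F_i}(\sigma)\,r(\sigma)\,\mathbf 1\{\sigma\cap U_i=\emptyset\}.
\]

Under $\nu_{F_i}$, the set $\sigma\cap V(F)$ has density at most $(1+2\beta)^\ell$ with respect to $\nu_F$. So for every $F_i$, with probability $1-o(1)$ we have $|\sigma|p=x+O(1/L)$ and $|V_0(\sigma)|\le(1+O(1/L))ne^{-x}$. Likewise, two samples overlap in at most $n/(8d)+\ell$ vertices. Double counting gives $\nu_{F_i}(r\,|V_0|)=\nu_{F_i}(|\sigma|)$, so $\nu_{F_i}(r)\ge(1-O(1/L))\beta$. Since $\beta e^{-x}=x/d$,
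\begin{equation}\label{eq:R}
\E[R_i\mid F_i]\ge(x-C)/d,\qquad\E[R_i^2\mid F_i]\le Cx^2/d^2 .
\end{equation}
Use $(1+R)^{-L}\le1-LR+L^2R^2$ and $|\ell/d-1|\le1/L$. We get
\[
\E\prod_i(1+R_i)^{-L}\le e^{-L(x-C)}.
\]
By Markov's inequality, $\prod_i(1+R_i)\ge e^{x-C-2}$ with probability at least $1-e^{-2L}=1-d^{-2}$. This is (a).

For (b), replace $\omega(\tau)$ by $\varrho(\tau\cap V(F))\lambda^{|\tau\setminus V(F)|}$ and $r$ by the constant $\lambda=xe^x/d$. Then \eqref{eq:R} follows directly from the assumptions on $\varrho$, and the rest of the argument is unchanged. \qed

\end{document}
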